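\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{countex}[theo]{Counter-example}
\newtheorem{exx}[theo]{Example}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assumption}[theo]{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ord}{ord}

\title{Identifiability of a dependent and censored first hitting-time model with general jump sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the survival model of Escobar-Bach, Popier and Sahin, in which the event time and the censoring time are passage times of two compound Poisson processes with a common clock. When ties are recorded, the intensity and the observable convolution coefficients are shown to be identifiable with no assumption on the jump laws. We then treat the binary censoring indicator when both laws have an atom at zero, a case for which recording ties was thought necessary. Identifiability holds in large nonparametric classes, which contain the usual discrete and zero-inflated gamma families. It can fail outside these classes. Under a logarithmic moment condition, however, the compatible intensities form a countable set, except in one degenerate case where they fill a half-line. We also determine the kernel of the Fisher information and extend the asymptotic normality of the maximum likelihood estimator.
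\end{abstract}

\noindent\textit{Some key words:} Dependent censoring, first hitting-time model, compound Poisson process, identified set, Fisher information.

\section{Introduction}

The minimum of two dependent durations and the censoring indicator do not determine the marginal laws \cite{Tsi}. Identification therefore needs some structure, such as a parametric copula \cite{CVK} or a stochastic mechanism that generates both times. Common shock models are studied from this angle in \cite{EH} and \cite{GHW}, which show that recording the ties can identify features that the binary indicator does not. Hitting times of L\'evy processes with heterogeneous thresholds are identified from covariates or strata in \cite{Abb,AY}. Passage times of compound Poisson processes go back to the cumulative damage model of \cite{EMP}; see \cite{BMD} for identifiability questions with a single failure time.

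Escobar-Bach, Popier and Sahin \cite{EPS} introduced a model without covariates in which two compound Poisson processes jump at the same times and race to fixed levels. Their identifiability theorem \cite[Theorem 4.8]{EPS} covers three situations:
\begin{itemize}
\item (H1): one jump law is bounded away from zero;
\item (H2.i): one jump law has a density that charges every neighbourhood of zero and has a convolution power that is non-decreasing up to the threshold;
\item (H2.ii): both laws are discrete with an isolated atom at zero.
\end{itemize}
Under (H2.ii) the theorem requires the ties to be recorded, which the authors describe as necessary. Their asymptotic normality theorem \cite[Theorem 5.3]{EPS} has the same restrictions and assumes a non-singular information matrix. We are not aware of a later extension of these results.

In this paper we first remove every restriction on the jump laws when ties are recorded. The same is done for the binary indicator provided that one of the laws has no atom at zero. This part follows the idea of \cite{EPS} of reading the intensity from the limits of the hazard functions. Our main contribution concerns the binary indicator with two atoms at zero, where these limits give only two equations for three unknowns. We obtain a third equation from the way the hazards approach their limits. This gives identifiability in three nonparametric classes, in each of which one jump law is essentially arbitrary. A counter-example shows that some restriction is needed, and we bound the set of compatible intensities when none is imposed. Finally, we show that in the identifiable cases the Fisher information degenerates only if the parametrization of the convolution coefficients does.

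Section \ref{s:model} recalls the model and Section \ref{s:functions} studies its coefficients and hazard functions. Section \ref{s:ident} contains the identifiability results and Section \ref{s:mle} treats maximum likelihood. The proofs are gathered in Section \ref{s:proofs}.

\section{Model and settings}\label{s:model}

Let $N$ be a Poisson process of intensity $\lambda>0$. Let $(X_i)$ and $(Z_i)$ be i.i.d.\ sequences with laws $\mu$ and $\nu$ on $[0,\infty)$, the three objects being independent. We assume throughout that
\[
p=\mu\{0\}<1,\qquad q=\nu\{0\}<1 .
\]
For known thresholds $x,z>0$, put
\[
T=\inf\Big\{t:\sum_{i\le N_t}X_i\ge x\Big\},\qquad C=\inf\Big\{t:\sum_{i\le N_t}Z_i\ge z\Big\},\qquad Y=\min(T,C).
\]
The observation is $(Y,\Delta)$. In \textbf{Model I}, $\Delta=\mathbf 1_{\{T\le C\}}$. In \textbf{Model II}, $\Delta$ equals $0$, $1$ or $2$ according as $T>C$, $T<C$ or $T=C$. Until Section \ref{s:mle}, the parameter is the whole triple $\theta=(\lambda,\mu,\nu)$.

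\paragraph{Notations}
Write $S_n=X_1+\dots+X_n$ and
\[
a_n=\PP(S_n<x),\quad b_n=\PP(Z_1+\dots+Z_n<z),\quad u_n=a_nb_n,\quad n_*=\inf\{n:u_n=0\}.
\]
Thus $a_n,b_n$ are the coefficients $c_{n,X},c_{n,Z}$ of \cite{EPS}, and $n_*=\infty$ if and only if $0$ lies in both supports. We set $p_n=a_{n+1}/a_n$ and $q_n=b_{n+1}/b_n$ when the denominators are positive. The largest number of positive jumps that fit below the threshold is
\[
k_X=\sup\{j\ge0:\ \PP(X_1>0,\dots,X_j>0,\ S_j<x)>0\}\in\{0,1,\dots,\infty\},
\]
and $k_Z$ is defined likewise. If $d$ is the infimum of the positive part of the support of $\mu$, then $k_X=\lceil x/d\rceil-1$ when $d>0$ and $k_X=\infty$ when $d=0$. In particular $k_X$ depends only on the support, and $k_X=0$ means that $\mu(0,x)=0$.

\section{Theoretical analysis of model functions}\label{s:functions}

Let $g_n(t)=\lambda e^{-\lambda t}(\lambda t)^n/n!$. Conditioning on the jump that ends the observation gives, as in \cite[Lemma 3.4]{EPS}, the density of $(Y,\Delta)$ and the survival function of $Y$:
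\begin{equation}\label{e:dens}
f(t,\delta)=\sum_{n\ge0}\pi_{n,\delta}\,g_n(t),\qquad S_Y(t)=\frac1\lambda\sum_{n\ge0}u_n\,g_n(t).
\end{equation}
In both models $\pi_{n,0}=a_{n+1}(b_n-b_{n+1})$. In Model I, $\pi_{n,1}=(a_n-a_{n+1})b_n$. In Model II this weight splits into $\pi_{n,1}=(a_n-a_{n+1})b_{n+1}$ and $\pi_{n,2}=(a_n-a_{n+1})(b_n-b_{n+1})$.

The first lemma extends the limits in \cite[Theorem 4.6]{EPS} to all laws. It is elementary and we claim no priority for it; related ratios were studied by Ney \cite{Ney}.

\begin{lemma}\label{l:ratio}
If $a_n>0$ and $\eps>0$, then
\[
0\le p_n-p\le\mu(0,\eps]+\frac{x}{\eps(n+1)}.
\]
Hence $p_n\to p$ whenever $0$ lies in the support of $\mu$.
\end{lemma}

When $p>0$, we need finer information. Let $e_j=p^{-j}\PP(X_1>0,\dots,X_j>0,S_j<x)$, so that
\begin{equation}\label{e:A}
a_n=p^nA(n),\qquad A(s)=\sum_{j\ge0}e_j\binom sj .
\end{equation}
Let $K_n$ be the number of positive terms among $X_1,\dots,X_n$, conditionally on $S_n<x$. Put $m_n=\EE K_n$ and $\xi_n=m_n/n$. When $q>0$, the analogues of $A$ and $m_n$ for $\nu$ are denoted by $B$ and $l_n$.

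\begin{lemma}\label{l:K}
If $p>0$, then for $n\ge1$
\[
p/p_{n-1}=1-\xi_n,\qquad \Var K_n=(n-m_n)(m_n-m_{n-1}).
\]
The sequence $(m_n)$ is non-decreasing, tends to $k_X$ and is $o(n)$.
\end{lemma}

\begin{defi}
The law $\mu$ is \emph{regular} if, for some $\gamma,x_0>0$, its restriction to $(0,x_0)$ has a density $u^{\gamma-1}\phi(u)$ with $\phi\in\mathcal C^1[0,x_0]$ and $\phi(0)>0$.
\end{defi}

Zero-inflated exponential, gamma, beta, half-normal and Lomax laws are regular.

\begin{lemma}\label{l:reg}
Let $\mu$ be regular with $p>0$, and let $\rho=1/(1+\gamma)$. Then $\Var K_n\sim\rho m_n$ and, for some $\kappa>0$,
\begin{align}
m_n&=\kappa n^\rho-\rho\kappa^2n^{2\rho-1}-\rho/2+o(n^{2\rho-1}+1),\label{e:m}\\
p_n/p-1&=\kappa n^{\rho-1}+(1-\rho)\kappa^2n^{2\rho-2}-\frac{\rho}{2n}+o(n^{2\rho-2}+n^{-1}).\label{e:eta}
\end{align}
\end{lemma}

Let $h_0,h_1,h_2$ be the cause-specific hazards of $Y$ for the events $\{T>C\}$, $\{T\le C\}$ and $\{T=C\}$. The first two are observable in Model I, and all three in Model II.

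\begin{lemma}[Hazard functions]\label{l:haz}
The limits $H_i=\lim_{t\to\infty}h_i(t)$ exist. With $H=H_0+H_1$ and $w=\lambda pq$,
\begin{equation}\label{e:lambda}
\lambda=H+w,\qquad w=\begin{cases}H_0(H_1-H_2)/H_2&\text{if }H_2>0,\\0&\text{if }H_2=0.\end{cases}
\end{equation}
Suppose that $pq>0$. Then $H_0>0$, $\lambda p=w+H_0$ and $q=w/(w+H_0)$. The functions $y=H_1-h_1$ and $r=H-h_0-h_1$ satisfy $r\ge qy\ge0$ and, as $t\to\infty$,
\begin{equation}\label{e:lim}
t\,y(t)\to k_X/q,\qquad t\,(r(t)-qy(t))\to k_Z .
\end{equation}
\end{lemma}

\section{Identifiability}\label{s:ident}

No observation lasts beyond the $n_*$-th jump, which limits what can be identified.

\begin{defi}
The \emph{visible coefficients} of $\theta$ are $n_*$, the $a_n$ with $n\le n_*$ and the $b_n$ with $n<n_*$. In Model II they also include $b_{n_*}$ when $n_*<\infty$.
\end{defi}

When $n_*=\infty$, identifying them is the property $I_\infty$ of \cite{EPS}. Together with $\lambda$, they then determine the joint law of $(T,C)$.

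\begin{assumption}
We consider four classes of parameters.
\begin{itemize}
\item \textbf{(A1).} $pq=0$.
\item \textbf{(A2).} $pq>0$, and $k_X$ equals a given finite number, at least $1$.
\item \textbf{(A3).} $pq>0$, $k_X\ge1$, and $k_Z$ equals a given finite number.
\item \textbf{(A4).} $pq>0$ and $\mu$ is regular, with unspecified $\gamma$, $x_0$ and $\phi$.
\end{itemize}
\end{assumption}

\begin{theo}[Identifiability]\label{t:ident}
In Model II, let $\theta$ and $\theta'$ be arbitrary. In Model I, let them belong to the same one of the classes (A1)--(A4). Then $\theta$ and $\theta'$ give the same law of $(Y,\Delta)$ if and only if $\lambda=\lambda'$ and their visible coefficients agree.
\end{theo}

The class (A1) contains (H1) and (H2.i), and the statement for Model II contains (H2.ii). Under (H2.ii), if the support of $\mu$ is fixed, as it is in the estimation theory of \cite{EPS}, and if $\mu(0,x)>0$, then (A2) holds. The ties therefore need not be recorded. In (A2) and (A4), the law $\nu$ is arbitrary apart from its atom. Since the functions in \eqref{e:dens} are entire in $t$, the theorem remains true when follow-up stops at any fixed positive time.

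Model I is not identifiable on the whole of (H2.ii), even if $k_X\ge1$.

\begin{countex}\label{c:ex}
Take $(x,z)=(5,2)$ and
\begin{align*}
\lambda&=6,&\mu&=\tfrac12\delta_0+\tfrac12\delta_3,&\nu&=\tfrac13\delta_0+\tfrac16\delta_1+\tfrac12\delta_2,\\
\lambda'&=9,&\mu'&=\tfrac23\delta_0+\tfrac16\delta_2+\tfrac16\delta_3,&\nu'&=\tfrac23\delta_0+\tfrac13\delta_2 .
\end{align*}
Then $a_n=2^{-n}(1+n)$ and $b_n=3^{-n}(1+n/2)$, while $a_n'=(2/3)^n(1+n/2+n(n-1)/32)$ and $b_n'=(2/3)^n$. For both parameters, \eqref{e:dens} gives in Model I
\[
S_Y(t)=e^{-5t}\big(1+2t+\tfrac12t^2\big),\qquad f(t,1)=e^{-5t}\big(\tfrac92t+\tfrac32t^2\big).
\]
The laws of $(Y,\Delta)$ coincide. Yet $\PP(T>t)$ equals $e^{-3t}(1+3t)$ under $\theta$ and $e^{-3t}(1+3t+\frac98t^2)$ under $\theta'$.
\end{countex}

The next result measures this ambiguity when the competing parameter is unrestricted.

\begin{theo}[Identified set]\label{t:set}
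Let $\theta$ satisfy $pq>0$. Let $\mathcal I$ be the set of the intensities of all parameters that give the same law as $\theta$ in Model I.
\begin{enumerate}
\item If $k_X=0$, then $\mathcal I=[\lambda(1-pq),\infty)$.
\item If $1\le k_X<\infty$, then $\mathcal I$ has at most $\lceil k_X/q\rceil$ elements.
\item If $k_X=\infty$ and $V=X_1+Z_1$ satisfies $\EE[\log(1/V);\,0<V<1]<\infty$, then $\mathcal I$ is at most countable.
\end{enumerate}
\end{theo}

The moment condition only excludes laws with extremely heavy mass near zero. We do not know whether it can be dropped, or whether $\mathcal I$ can be infinite in the third case. When $k_X=k_Z=0$, the pair $(T,C)$ has a Marshall--Olkin law, and the first case reduces to the known lack of identification from the binary indicator \cite{EH,GHW}.

\section{Consistency and asymptotic normality of the MLE}\label{s:mle}

Let now $\mu=\mu_\alpha$ and $\nu=\nu_\beta$, where $\theta=(\lambda,\alpha,\beta)$ ranges over a compact set $\Theta\subset(0,\infty)\times\mathbb R^{d_1}\times\mathbb R^{d_2}$. We work either in Model II, or in Model I with $\Theta$ contained in one of the classes (A1)--(A4). Let $\hat\theta_n$ be a measurable maximizer of the likelihood of $n$ independent observations drawn under $\theta^0$.

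\begin{itemize}
\item \textbf{(B1).} The $a_n$ and $b_n$ are continuous on $\Theta$. Every $\theta\in\Theta$ with the same visible coefficients as $\theta^0$ has $(\alpha,\beta)=(\alpha^0,\beta^0)$.
\end{itemize}

\begin{theo}[Consistency]\label{t:cons}
Under (B1), $\hat\theta_n\to\theta^0$ almost surely.
\end{theo}

Unlike \cite[Theorem 5.2]{EPS}, this allows the supports to vary. The local theory uses three more conditions.

\begin{itemize}
\item \textbf{(B2).} The point $\theta^0$ is interior to $\Theta$. Near it, the restrictions of $\mu_\alpha$ to $[0,x)$ and of $\nu_\beta$ to $[0,z)$ are continuously differentiable in total variation norm.
\item \textbf{(B3).} Each of the quantities $a_n$, $b_n$, $a_n-a_{n+1}$, $b_n-b_{n+1}$ that vanishes at $\theta^0$ vanishes near $\theta^0$.
\item \textbf{(B4).} In Model I under (A4) only: on $(0,x)$, each partial derivative of $\mu_\alpha$ at $\alpha^0$ has a density $c_0+c_1\log u+O(u)$ with respect to $\mu_{\alpha^0}$, for some constants $c_0,c_1$.
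\end{itemize}

Condition (B2) asks for one derivative where \cite{EPS} asks for two. Condition (B3) plays the role of their common support assumption, and holds when the laws of each family are mutually absolutely continuous. Zero-inflated gamma families satisfy (B4). A dot denotes the derivative at $\theta^0$ in a given direction.

\begin{theo}[Information and asymptotic normality]\label{t:norm}
Assume (B2)--(B4). The Fisher information $I(\theta)$ is finite and continuous near $\theta^0$. A direction belongs to the kernel of $I(\theta^0)$ if and only if $\dot\lambda=0$ and the derivatives $\dot a_n$, $\dot b_n$ of all visible coefficients vanish. If no non-zero direction has this property and (B1) holds, then
\[
\sqrt n(\hat\theta_n-\theta^0)\xrightarrow{d}\mathcal N\big(0,I(\theta^0)^{-1}\big),\qquad I(\hat\theta_n)\to I(\theta^0)\quad\text{a.s.}
\]
\end{theo}

\begin{exx}
Both families below are considered in Model I, where the results of \cite{EPS} do not apply. In each, the conclusions of Theorems \ref{t:cons} and \ref{t:norm} hold at every interior point, with a non-singular information matrix.
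\begin{enumerate}
\item Let $\mu$ be Bernoulli$(\alpha)$ and $\nu$ be Poisson$(\beta)$, with $(x,z)=(7,19)$, as in design (c) of \cite{EPS}. Then (A2) holds with $k_X=6$. The coefficients $a_7=1-\alpha^7$ and $b_1$ have negative derivatives in $\alpha$ and $\beta$ respectively.
\item Let $\mu=p\delta_0+(1-p)\mathcal E(\alpha)$ and $\nu=q\delta_0+(1-q)\mathcal E(\beta)$ be zero-inflated exponential laws, with $p,q\in(0,1)$ and all five parameters unknown. Then (A4) holds. The sequence $(a_n)$ determines $p$ by Lemma \ref{l:ratio}, and $(\dot a_n)$ determines $\dot p$ by \eqref{e:pdot} below. The identity $a_1=1-(1-p)e^{-\alpha x}$ then determines $\alpha$ and $\dot\alpha$. The same applies to $\nu$.
\end{enumerate}
\end{exx}

\section{Appendix -- Mathematical proofs}\label{s:proofs}

The letter $c$ denotes a positive constant that may change from line to line.

\paragraph{Proof of Lemma \ref{l:ratio}.}
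Clearly $a_{n+1}\ge pa_n$. On $\{S_{n+1}<x\}$, at most $x/\eps$ terms exceed $\eps$. By exchangeability, $\PP(S_{n+1}<x,X_{n+1}>\eps)\le xa_{n+1}/(\eps(n+1))$. Moreover $\PP(S_{n+1}<x,X_{n+1}\le\eps)\le\mu[0,\eps]\,a_n$. Add the two bounds and use $a_{n+1}\le a_n$. \qed

\paragraph{Proof of Lemma \ref{l:K}.}
Counting zero terms, and ordered pairs of them, gives $\EE(n-K_n)=npa_{n-1}/a_n$ and, for $n\ge2$,
\[
\EE[(n-K_n)(n-K_n-1)]=n(n-1)p^2a_{n-2}/a_n=(n-m_n)(n-1-m_{n-1}).
\]
Both identities follow, the case $n=1$ being immediate. They show that $(m_n)$ is non-decreasing and, with Lemma \ref{l:ratio}, that $\xi_n\to0$. Finally $\PP(K_n=j)$ is proportional to $e_j\binom nj$, and $e_j>0$ exactly when $j\le k_X$. Hence $K_n\le k_X$ and $K_n\to k_X$ in probability, so $m_n\to k_X$. \qed

\paragraph{Auxiliary lemma.} The following form of Laplace's method is used for two different laws.

\begin{lemma}\label{l:lap}
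Let $J$ be a family of random variables with support $\mathbb N$, indexed by a parameter along which $j_0\to\infty$. Suppose that for each $\eps\in(0,1)$ there is $\eps'>0$ such that, eventually, $\PP(J=j+1)/\PP(J=j)$ is at least $1+\eps'$ for $j\le(1-\eps)j_0$ and at most $1-\eps'$ for $j\ge(1+\eps)j_0$. Then $m=\EE J\sim j_0$ and $v=m^{-2}\Var J\to0$. For real $b$, if $F(j)=o(j^b)$ then $\EE F(J)=o(m^b)$. If $F(j)=j^b(1+d/j+o(1/j))$, then
\[
\EE F(J)=m^b\Big(1+\frac{b(b-1)}2v+\frac dm+o(v+1/m)\Big).
\]
\end{lemma}

\begin{proof}
By summing geometric series, the event $|J/j_0-1|>2\eps$ contributes an exponentially small amount, in $j_0$, to the expectation of any polynomially bounded function of $J$. This gives all claims but the last. On the complementary event, expand $(J/m)^b$ to second order at $1$. The remainder is at most $c\eps(J/m-1)^2$, and $\eps$ is arbitrarily small.
\end{proof}

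\paragraph{Proof of Lemma \ref{l:reg}.}
\textbf{Step 1: the ratios $\vartheta_j=e_{j+1}/e_j$.} After decreasing $x_0$, we may assume that $x_0<x$ and extend $\phi$ to a positive $\mathcal C^1$ function on $[0,x]$. Let $\mu_0(du)=u^{\gamma-1}\phi(u)du$ on $(0,x)$ and $\ell=\log(\phi/\phi(0))$. Dirichlet's integral gives, for $0<u\le x$,
\begin{equation}\label{e:dir}
\mu_0^{*j}[0,u)=\frac{(\phi(0)\Gamma(\gamma)u^\gamma)^j}{\Gamma(\gamma j+1)}E_j(u),\qquad E_j(u)=\EE\exp\sum_{i=1}^j\ell(uV_i),
\end{equation}
where $(V_1,\dots,V_j,1-\sum V_i)$ is Dirichlet$(\gamma,\dots,\gamma,1)$. The exponent is bounded in absolute value by $x\|\ell'\|_\infty$.

The vector of rank $j+1$ can be realized as $((1-V_0)V_1,\dots,(1-V_0)V_j,V_0)$, with an independent $V_0$ of law Beta$(\gamma,\gamma j+1)$. By the mean value theorem, the exponent at $u=x$ then changes by
\[
xV_0\Big(\ell'(\zeta_0)-\sum_{i=1}^jV_i\,\ell'(\zeta_i)\Big),\qquad 0\le\zeta_i\le xV_i .
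\]
The bracket is bounded. It tends to $0$ in probability, because $\max_{0\le i\le j}V_i\to0$ and $\sum_{i=1}^jV_i\to1$ in probability. Since $\EE V_0^2=O(j^{-2})$, the Cauchy--Schwarz inequality yields $E_{j+1}(x)/E_j(x)=1+o(1/j)$.

The restriction of $\mu$ to $(0,x)$ is $\mu_0+\mu_1$, where $\mu_1$ is a finite signed measure on $[x_0,x)$. In the binomial expansion of $(\mu_0+\mu_1)^{*j}[0,x)$, the term with $i\ge1$ factors $\mu_1$ vanishes if $i\ge x/x_0$. Otherwise it is bounded by $cj^i\mu_0^{*(j-i)}[0,x-x_0)$, which by \eqref{e:dir} is exponentially small relative to $\mu_0^{*j}[0,x)$. Stirling's formula now gives, for some $\kappa>0$,
\[
\vartheta_j=\kappa^{1+\gamma}j^{-\gamma}\Big(1-\frac{\gamma+1}{2j}+o(1/j)\Big).
\]

\textbf{Step 2: the moments of $K=K_n$.} We have $\PP(K=j+1)/\PP(K=j)=(n-j)\vartheta_j/(j+1)$ for $j\le n$. Lemma \ref{l:lap} applies with $j_0=\kappa n^\rho$, its proof being unaffected by the vanishing of the probabilities beyond $n$. Summing the same relation gives
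\[
m_n=\EE[(n-K)\vartheta_K],\qquad 1-\PP(K=0)=\EE\Big[\frac{(n-K)\vartheta_K}{K+1}\Big].
\]
Write $m=m_n$ and $L=\kappa^{1+\gamma}(n-m)m^{-1-\gamma}$. Expand the terms in $n$ and in $K$ separately by Lemma \ref{l:lap}. Since $m=o(n)$ and $\PP(K=0)=o(1/m)$, we obtain
\begin{align*}
1&=L\Big(1+\frac{\gamma(\gamma+1)}2v-\frac{\gamma+1}{2m}+o(v+1/m)\Big),\\
1&=L\Big(1+\frac{(\gamma+1)(\gamma+2)}2v-\frac{\gamma+3}{2m}+o(v+1/m)\Big).
\end{align*}
Subtracting gives $v\sim\rho/m$, which is the claim on the variance. The first line then reads
\[
m=\kappa(n-m)^\rho\big(1-\rho/(2m)+o(1/m)\big),
\]
which implies \eqref{e:m}. Finally, \eqref{e:eta} follows from $p_n/p-1=\xi_{n+1}/(1-\xi_{n+1})$. \qed

\paragraph{Proof of Lemma \ref{l:haz}.}
Let $J$ have the law of $N_t$ given $Y>t$, with weights proportional to $u_n(\lambda t)^n/n!$. By \eqref{e:dens},
\[
h_0=\lambda\EE[p_J(1-q_J)],\qquad h_1=\lambda\EE[1-p_J],\qquad h_2=\lambda\EE[(1-p_J)(1-q_J)].
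\]
As $t\to\infty$, $J\to n_*-1$ in probability. Let $(\bar p,\bar q)$ be $(p,q)$ if $n_*=\infty$ and $(p_{n_*-1},q_{n_*-1})$ otherwise. By Lemma \ref{l:ratio},
\[
H_0=\lambda\bar p(1-\bar q),\qquad H_1=\lambda(1-\bar p),\qquad H_2=\lambda(1-\bar p)(1-\bar q).
\]
We always have $\bar p\bar q=pq$, both sides being zero when $n_*<\infty$. Also $H_2=0$ forces $n_*<\infty$. This proves \eqref{e:lambda}.

Let $pq>0$. Then $n_*=\infty$, which gives the formulas for $\lambda p$ and $q$. Moreover
\begin{equation}\label{e:y}
y=\lambda\EE[p_J-p]\ge0,\qquad r-qy=\lambda\EE[p_J(q_J-q)]\ge0 .
\end{equation}
The ratio of consecutive weights of $J$ is $\lambda tp_nq_n/(n+1)$, where $pq\le p_nq_n\to pq$. So Lemma \ref{l:lap} applies with $j_0=wt$. By Lemma \ref{l:K}, $n(p_n-p)\to pk_X$ and $np_n(q_n-q)\to pqk_Z$. This gives \eqref{e:lim}, the infinite limits following by comparison. \qed

\paragraph{Proof of Theorem \ref{t:ident}.}
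\textbf{Step 1: known intensity.} Given $\lambda$, the Taylor coefficients of $e^{\lambda t}f(t,\delta)$ determine the $\pi_{n,\delta}$. These determine $u_n=1-\sum_{j<n}\sum_\delta\pi_{j,\delta}$, and hence $n_*$. For $n<n_*$, the weight of the event $\{T\le C\}$ is $u_n(1-p_n)$. This gives $p_n$, then $a_{n+1}$ and $b_n=u_n/a_n$. In Model II, the event $\{C\le T\}$ gives $q_n$ and $b_{n+1}$ in the same way.

Conversely, the visible coefficients determine all the weights. Indeed, these vanish for $n\ge n_*$, and in Model I we may write $\pi_{n,0}=a_{n+1}b_n-u_{n+1}$. It remains to prove that the law of $(Y,\Delta)$ determines $\lambda$.

\textbf{Step 2: Model II and classes (A1)--(A3).} For Model II and for (A1), this is \eqref{e:lambda}. If $pq>0$, Lemma \ref{l:haz} gives $\lambda=H_1+H_0/(1-q)$, so it suffices to identify $q$. By \eqref{e:lim}, $q=\lim k_X/(ty(t))$ under (A2), and $q=\lim(tr(t)-k_Z)/(ty(t))$ under (A3).

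\textbf{Step 3: class (A4).} With $J$ as in the previous proof,
\[
\EE J=\lambda t\,\EE[p_Jq_J]=t(w+r),\qquad \Var J=t\frac{d}{dt}\EE J=t\Big(w+r+t\frac{dr}{dt}\Big).
\]
The function $r$ tends to $0$, and $tr\ge qty\to\infty$. Hence there is a sequence $t\to\infty$ along which $dr/dt\le0$, and it depends only on the observed law. We work along this sequence. Then $\Var J/(\EE J)^2=O(1/t)=o(r)$.

Put $s=\lambda p=w+H_0$ and $y_0(t)=s\kappa(wt)^{\rho-1}$. By \eqref{e:eta}, \eqref{e:y} and Lemma \ref{l:lap}, we have $y\sim y_0$. Thus $\rho$ and the power function $y_0$ are determined by the observed law, and $y_0=O(r)$. The same three results give, to the next order,
\begin{equation}\label{e:second}
y=y_0-(1-\rho)\,y_0\Big(\frac rw-\frac ys\Big)-\frac{\rho}{2qt}+o(y_0r+1/t).
\end{equation}
Suppose that $\theta$ and $\theta'$ give the same law and that $w<w'$, so that $q<q'$. Subtracting the two versions of \eqref{e:second} gives
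\[
(1-\rho)y_0\,(w'-w)\Big(\frac r{ww'}-\frac y{ss'}\Big)+\frac\rho{2t}\Big(\frac1q-\frac1{q'}\Big)=o(y_0r+1/t).
\]
Lemma \ref{l:haz} for $\theta'$ gives $y\le r/q'=rs'/w'$, whence
\[
\frac r{ww'}-\frac y{ss'}\ge\frac r{w'}\Big(\frac1w-\frac1s\Big).
\]
Since $s>w$, the left side of the previous equation is at least $c(y_0r+1/t)$, a contradiction. So $w=w'$ and $\lambda=\lambda'$. \qed

\paragraph{Proof of Theorem \ref{t:set}.}
By \eqref{e:lambda}, every element of $\mathcal I$ has the form $\lambda'=H+w'\ge H=\lambda(1-pq)$.

\emph{Case $k_X=0$.} Here $a_n=p^n$ and $h_1\equiv H_1$. Moreover $S_Y(t)$ is $e^{-H_1t}$ times the probability that a compound Poisson process with L\'evy measure $\lambda p\,\nu|_{(0,\infty)}$ is below $z$ at time $t$. This measure has mass $H_0$. Given $\lambda'\ge H$, let $p'=1-H_1/\lambda'$ and $\mu'=p'\delta_0+(1-p')\delta_x$. Since $\lambda'p'\ge H_0$, there is a law $\nu'$ with $\lambda'p'\nu'=\lambda p\nu$ on $(0,\infty)$. The parameter $(\lambda',\mu',\nu')$ has the same $h_1$ and $S_Y$ as $\theta$.

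\emph{Case $1\le k_X<\infty$.} If $w'>0$, then \eqref{e:lim} gives $k_X'/q'=k_X/q$. So $k_X'$ is an integer in $[1,k_X/q)$, and it determines $q'$ and $\lambda'$. Together with $w'=0$, this leaves at most $\lceil k_X/q\rceil$ values.

\emph{Case $k_X=\infty$.} Call $\eps>0$ \emph{admissible} if $\eps=1/w'$ for some $\theta'$ giving the same law as $\theta$. Let $A_\eps,B_\eps$ be the functions \eqref{e:A} of one such $\theta'$. Suppose that uncountably many $\eps$ are admissible. We shall construct an entire function that agrees with $\eps\mapsto A_\eps(1)$ on an uncountable set, whereas this map is the restriction of a rational function with a pole. We use Jensen's formula and Hadamard's factorization in one variable \cite{Boas}, and standard facts on divisors in $\mathbb C^2$ \cite{LG}.

\textbf{Step 1: two entire functions.} Let $R(t)=e^{Ht}S_Y(t)$ and $D=yR$. Let $\Pi$ be the measure $\lambda\,\mu\otimes\nu$ with the origin removed; its mass is $H$. Discarding the null jumps shows that $R$ and $D$ have the Taylor coefficients
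\[
R_j=\frac{\Pi^{*j}([0,x)\times[0,z))}{j!},\qquad D_j=\frac\lambda{j!}\int_{(0,x)}\Pi^{*j}([0,x-u)\times[0,z))\,\mu(du).
\]
Thus $0\le D_j\le\lambda R_j$ and $D_0>0$. For $\sigma>0$, Chernoff's bound gives
\[
j!R_j\le e^{\sigma(x+z)}\big(\lambda\EE[e^{-\sigma V};V>0]\big)^j .
\]
Hence $(j!R_j)^{1/j}\to0$. Taking $\sigma=\sqrt t$ gives $\log R(t)\le(x+z)\sqrt t+\lambda t\,\EE[e^{-\sqrt tV};V>0]$. Since $\int_1^\infty e^{-\sqrt tV}dt/t\le2+2\log^+(1/V)$, the moment condition yields $\int_1^\infty t^{-2}\log R(t)\,dt<\infty$.

With $(s)_j=s(s-1)\cdots(s-j+1)$, define on $\mathbb C^2$
\[
U(\eps,s)=\sum_jR_j\eps^j(s)_j,\qquad G(\eps,s)=(1+H_0\eps)U(\eps,s)+\eps\sum_jD_j\eps^j(s)_j .
\]
The bound $|(s)_j|\le(2|s|)^j+(2j)^j$ shows that $U$ and $G$ are entire, and of exponential type zero in $s$. For $\eps$ in a bounded set it gives $|U(\eps,s)|\le R(c|s|)+c$. So for such $\eps$ there is a non-decreasing function $\Psi$ with
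\begin{equation}\label{e:growth}
\log|U(\eps,s)|\le\Psi(|s|),\qquad\int_1^\infty\Psi(M)M^{-2}dM<\infty,\qquad\Psi(M)=o(M).
\end{equation}
Also $U(\eps,0)=1$. Chernoff's bound gives $e_j^{1/j}\to0$ for any jump law, so the same estimate shows that $A_\eps$ and $B_\eps$ are entire of type zero.

Let $\eps$ be admissible and let $P$ be a Poisson variable of mean $t/\eps$. Then $\EE[\eps^j(P)_j]=t^j$. On the other hand, \eqref{e:dens} and \eqref{e:y} for $\theta'$ read
\[
R(t)=\EE[A_\eps(P)B_\eps(P)],\qquad D(t)=(\eps^{-1}+H_0)\,\EE\big[(A_\eps(P+1)-A_\eps(P))B_\eps(P)\big].
\]
Comparing power series in $t$ gives, for all $s\in\mathbb N$,
\begin{equation}\label{e:fact}
U(\eps,s)=A_\eps(s)B_\eps(s),\qquad G(\eps,s)=(1+H_0\eps)A_\eps(s+1)B_\eps(s).
\end{equation}
By Jensen's formula, a non-zero function of type zero has $o(M)$ zeros in $|s|\le M$. Hence \eqref{e:fact} holds for all $s\in\mathbb C$. At $s=0$ it gives
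\begin{equation}\label{e:pole}
(1+H_0\eps)(A_\eps(1)-1)=\eps D_0 .
\end{equation}

\textbf{Step 2: the zeros of $A_\eps$ come from a single divisor.} Let $\mathcal C$ be the countable family formed by the irreducible components of $\{UG=0\}$ and their integer translates in $s$. Call $\eps$ \emph{ordinary} if the line $\{\eps\}\times\mathbb C$ meets the members of $\mathcal C$ only at smooth points, transversally, and never at a point common to two of them. All but countably many $\eps$ are ordinary. Indeed, there are only countably many vertical members, singular points, critical points of the projection on a non-vertical member, and intersection points of distinct members.

For $Q\in\mathcal C$, let $o_U(Q)$ and $o_G(Q)$ be the orders of vanishing of $U$ and $G$ along $Q$. Put
\[
o(Q)=\min\Big\{o_U(Q),\ \sup_{j\ge0}\sum_{0\le i<j}(o_U-o_G)\big(Q+(0,i)\big)\Big\}\ge0 .
\]
The divisor $\mathcal D=\sum o(Q)Q$ is dominated by the divisor of $U$. Every effective divisor on $\mathbb C^2$ is the divisor of an entire function, so $\mathcal D$ is the divisor of an entire function $F$ that divides $U$.

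Let $\eps$ be admissible and ordinary, and let $(\eps,\zeta)\in Q$. By \eqref{e:fact}, the sum over $0\le i<j$ above equals $\ord_\zeta A_\eps-\ord_{\zeta+j}A_\eps$. Being of type zero, $A_\eps$ cannot vanish at every $\zeta+j$. The supremum is therefore $\ord_\zeta A_\eps$, which is at most $o_U(Q)$. Thus $A_\eps$ and $F(\eps,\cdot)$ have the same zeros, with the same multiplicities.

By \eqref{e:growth} and Jensen's formula, $F(\eps,\cdot)$ has at most $\Psi(eM)$ zeros $\zeta$ in $|\zeta|\le M$, and none at $0$. Hence $\sum_{|\zeta|>M}1/|\zeta|\to0$ locally uniformly in $\eps$. We may define, for all $\eps\in\mathbb C$,
\[
\Phi(\eps)=\prod_{\zeta:\,F(\eps,\zeta)=0}(1-1/\zeta).
\]
A function of type zero with $\sum1/|\zeta|<\infty$ has no exponential factor in its Hadamard product. Since $A_\eps(0)=1$, we get $\Phi(\eps)=A_\eps(1)$ for every admissible ordinary $\eps$.

\textbf{Step 3: $\Phi$ is entire.} Fix $\eps_1\in\mathbb C$. Choose $M_0>2$ and a disc $\Omega$ centred at $\eps_1$, of radius less than $1$, such that $F$ does not vanish near $\overline\Omega\times\{|s|=M_0\}$. The product over $|\zeta|<M_0$ is holomorphic on $\Omega$, because the power sums of the corresponding $1/\zeta$ are given by contour integrals.

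Let $\ell(s)=\log(1-1/s)$ for $|s|>M_0$ and $\ell(s)=0$ otherwise. This function is holomorphic near the part of $\mathcal D$ above $\Omega$. Let $\chi$ be smooth, equal to $1$ on $|s|\le1$ and to $0$ on $|s|\ge2$. As $M\to\infty$, the continuous functions
\[
\sigma_M(\eps)=\sum_\zeta\chi(\zeta/M)\ell(\zeta)
\]
converge uniformly on $\Omega$ to $\sigma_\infty=\sum_\zeta\ell(\zeta)$. The current of integration on $\mathcal D$ is closed, so for $\psi\in\mathcal C_c^\infty(\Omega)$,
\[
\int_\Omega\sigma_M\,\bar\partial\psi\wedge d\eps=-\int_{\mathcal D}\psi(\eps)\,\ell(s)\,\bar\partial[\chi(s/M)]\wedge d\eps .
\]
On the right, $|\ell|\le c/M$ wherever the integrand is non-zero. After rescaling $s$ by $M$, this side is at most $c/M$ times the area, with multiplicity, of the zero divisor of $(\eps,s)\mapsto U(\eps_1+\eps,Ms)$ in the ball of radius $3$. That function equals $1$ at the origin. By Jensen's formula in $\mathbb C^2$, the area is at most $c$ times the maximum of its log-modulus on the ball of radius $4$, hence at most $c\Psi(4M)$. The right side therefore tends to $0$. By Weyl's lemma, $\sigma_\infty$ is holomorphic on $\Omega$, and so is $\Phi$.

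By \eqref{e:pole}, the entire function $(1+H_0\eps)(\Phi(\eps)-1)-\eps D_0$ has uncountably many zeros, so it vanishes identically. At $\eps=-1/H_0$ this gives $D_0=0$, a contradiction. \qed

\paragraph{Proof of Theorem \ref{t:cons}.}
We follow Wald \cite{Wald}. By \eqref{e:dens}, $f_\theta$ is continuous in $\theta$ and bounded by $\max_\Theta\lambda$. Under $\theta^0$, the variable $Y$ has a bounded density and, by Lemma \ref{l:ratio}, a finite mean. For each $\delta$ of positive probability, $f_{\theta^0}(\cdot,\delta)\ge cg_n$ for some $n$. Hence $\log f_{\theta^0}(Y,\Delta)$ is integrable.

By Theorem \ref{t:ident} and (B1), $\EE\log f_\theta<\EE\log f_{\theta^0}$ for $\theta\ne\theta^0$. By monotone convergence, each such $\theta$ has a neighbourhood $O$ with $\EE\sup_{\theta'\in O}\log f_{\theta'}<\EE\log f_{\theta^0}$. Finitely many of these cover the complement in $\Theta$ of any open ball around $\theta^0$. The strong law of large numbers shows that $\hat\theta_n$ eventually lies in this ball. \qed

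\paragraph{Proof of Theorem \ref{t:norm}.}
We repeatedly use the fact that a non-negative differentiable function vanishing at $\theta^0$ has zero derivative there.

\textbf{Step 1: a bound on the score.} By (B2),
\begin{equation}\label{e:adot}
\dot a_n=n\int_{[0,x)}\PP(S_{n-1}<x-u)\,\dot\mu(du),
\end{equation}
and the same formula holds at nearby points. So $|\nabla a_n|\le cna_{n-1}$ on a small ball around $\theta^0$. By Lemma \ref{l:ratio} and (B2), there are $\eta>0$ and $n_0$ such that $a_{n+1}\le(1-\eta)a_n$ on this ball for $n\ge n_0$. The same holds for $(b_n)$.

Each $\pi_{n,\delta}$ is a product of two factors $d_n$, taken among $a_{n+1}$, $a_n-a_{n+1}$, $b_n$, $b_{n+1}$ and $b_n-b_{n+1}$. For $n>n_0$, each factor satisfies $d_n\le cd_{n-1}$ and $|\nabla d_n|\le cnd_{n-1}$. Hence
\[
\pi_{n,\delta}\le c\pi_{n-1,\delta},\qquad|\nabla\pi_{n,\delta}|\le cn\pi_{n-1,\delta}\qquad(n>n_0).
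\]
For $n\le n_0$, (B3) gives $|\nabla\pi_{n,\delta}|\le c\pi_{n,\delta}$ on a smaller ball. Since $ng_n=\lambda tg_{n-1}$ and $\partial_\lambda g_n=((n+1)/\lambda-t)g_n$, termwise differentiation of \eqref{e:dens} yields
\[
|\nabla f_\theta(t,\delta)|\le c(1+t)f_\theta(t,\delta).
\]
In particular, the set where $f_\theta>0$ does not depend on $\theta$ in the ball. Moreover $u_n\le c(1-\eta)^n$, so $f_\theta(t,\delta)\le ce^{-\eta\lambda t}$.

It follows that $\sqrt{f_\theta}$ is continuously differentiable in $\theta$ and that $I$ is finite and continuous. The model is therefore differentiable in quadratic mean \cite[Lemma 7.6]{vdV}. Also $\log f_\theta$ is Lipschitz in $\theta$, with the square integrable constant $c(1+Y)$. Under these two properties, a consistent MLE is asymptotically $\mathcal N(0,I(\theta^0)^{-1})$ as soon as $I(\theta^0)$ is non-singular \cite[Theorem 5.39]{vdV}. It only remains to find the kernel.

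\textbf{Step 2: the linearized equations.} A direction is in the kernel if and only if $\dot f\equiv0$. Put $\tau=\dot\lambda/\lambda$. Since $\lambda\partial_\lambda g_n=(n+1)(g_n-g_{n+1})$, this is equivalent to
\begin{equation}\label{e:lin}
\dot\pi_{n,\delta}=\tau\big(n\pi_{n-1,\delta}-(n+1)\pi_{n,\delta}\big)\quad\text{for all }n,\delta .
\end{equation}
If $\tau=0$, differentiating Step 1 of the proof of Theorem \ref{t:ident} shows that \eqref{e:lin} holds exactly when the visible $a_n$ and $b_n$ have zero derivative. So we must prove that \eqref{e:lin} implies $\tau=0$.

Summing \eqref{e:lin} gives
\begin{equation}\label{e:udot}
\dot u_n=\tau n(u_{n-1}-u_n).
\end{equation}
If $n_*<\infty$, then $\dot u_{n_*}=0$ and so $\tau=0$. Let $n_*=\infty$. The measure $\dot\mu$ vanishes on $\mu$-null sets, and $\mu(0,u]>0$ for $\mu$-almost every $u>0$. By Lemma \ref{l:ratio},
\[
\mu(0,u]\,\PP(S_{n-1}<x-u)\le a_n-pa_{n-1}=o(a_{n-1}).
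\]
Dominated convergence in \eqref{e:adot} gives
\begin{equation}\label{e:pdot}
\dot a_n/(na_{n-1})\to\dot p,\qquad\text{and likewise}\qquad\dot b_n/(nb_{n-1})\to\dot q .
\end{equation}
Dividing \eqref{e:udot} by $nu_{n-1}$ and passing to the limit, we obtain
\begin{equation}\label{e:pq}
\dot pq+p\dot q=\tau(1-pq).
\end{equation}
If $pq=0$, the left side vanishes and $\tau=0$. From now on $pq>0$.

Apply \eqref{e:lin} to the weights $u_n(1-p_n)$ of $\{T\le C\}$ and use \eqref{e:udot}. This gives
\[
\frac{\dot p_n}{p_n}=\tau\Big[\frac1{p_n}-1+\frac n{q_{n-1}}\Big(\frac1{p_n}-\frac1{p_{n-1}}\Big)\Big],
\]
where the last term is absent for $n=0$. Put
\[
\Sigma_n=\sum_{j=1}^n\xi_j,\qquad W_n=\sum_{j=1}^{n-1}l_j(\xi_j-\xi_{j+1})=\sum_{j=1}^{n-1}(l_j-l_{j-1})(\xi_j-\xi_n).
\]
Since $(l_j)$ is non-decreasing, $|W_n|\le l_n$. Summing the previous relation and using Lemma \ref{l:K}, we get
\[
\frac{\dot a_n}{a_n}=\tau n\frac{1-p}p+\frac\tau{pq}\big[(1-q)\Sigma_n-m_n-W_n\big].
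\]
The bracket is $o(n)$, so \eqref{e:pdot} gives $\dot p=\tau(1-p)$. In Model II, symmetry also gives $\dot q=\tau(1-q)$. Then \eqref{e:pq} becomes $\tau(1-p)(1-q)=0$, so $\tau=0$.

\textbf{Step 3: Model I with $pq>0$.} The last display, \eqref{e:udot} and \eqref{e:pq} give
\begin{align}
\dot A(n)/A(n)&=\frac\tau{pq}\big[(1-q)\Sigma_n-m_n-W_n\big],\label{e:Adot}\\
\dot B(n)/B(n)&=\frac\tau{pq}\big[-(1-q)\Sigma_n-l_n(1-\xi_n)+W_n\big].\label{e:Bdot}
\end{align}
In (A2)--(A4) we have $k_X\ge1$, so $m_n\ge m_1>0$ and $\Sigma_n\to\infty$. Moreover
\begin{equation}\label{e:xi}
\xi_j-\xi_{j+1}=\frac{\xi_j-(m_{j+1}-m_j)}{j+1}.
\end{equation}
As $l_j=o(j)$ and $(m_j)$ is non-decreasing, it follows that $W_n=o(\Sigma_n+m_n)$.

Under (A2), $A$ is a polynomial of degree $k_X$ and $\dot e_j=0$ for $j>k_X$. The left side of \eqref{e:Adot} is therefore bounded. Its bracket tends to infinity, so $\tau=0$. Under (A3), the same argument applies to \eqref{e:Bdot}, since $l_n$ and $W_n$ are bounded.

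Under (A4), write the bracket in \eqref{e:Adot} as
\[
\Big(\frac{1-q}\rho-1\Big)m_n-\omega_n,\qquad\omega_n=(1-q)\Big(\frac{m_n}\rho-\Sigma_n\Big)+W_n .
\]
By \eqref{e:m}, $m_n/\rho-\Sigma_n$ is equivalent to $\kappa^2\frac{1-\rho}{2\rho-1}n^{2\rho-1}$ if $\rho>1/2$, and to a positive multiple of $\log n$ otherwise. By Lemmas \ref{l:K} and \ref{l:reg}, $m_{j+1}-m_j\sim\rho\xi_j$. So \eqref{e:xi} is eventually positive and $W_n$ is bounded below. Consequently $\omega_n\to\infty$ and $\omega_n=o(m_n)$.

On the other hand, $\dot a_n/a_n$ is the expectation of $\sum_{i\le n}(d\dot\mu/d\mu)(X_i)$ given $S_n<x$. By (B4), there are constants $c_1,c_2$ such that
\[
\dot A(n)/A(n)=c_2m_n+c_1L_n+O(1),\qquad L_n=\EE\Big[\sum_{i\le n:\,X_i>0}\log(X_i/x)\,\Big|\,S_n<x\Big].
\]
For $\eps\in(0,1)$, at most $1/\eps$ terms exceed $\eps x$. Hence $L_n\le(m_n-1/\eps)\log\eps$, and so $L_n/m_n\to-\infty$. The right side of \eqref{e:Adot} is $O(m_n)$, which forces $c_1=0$. Dividing \eqref{e:Adot} by $m_n$ then shows that the multiples of $m_n$ on its two sides are equal. What remains is $\tau\omega_n=O(1)$, and therefore $\tau=0$. \qed

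\end{document}
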